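# THE MAXIMUM PRINCIPLE FOR SEMILINEAR SYSTEMS WITH SUPERPOSITION OPERATORS: A SHARP CRITERION

Claude

*Autonomous unpublished manuscript*

## Foreword

Frankowska's maximum principle for semilinear systems with closed end point constraints needs a norm continuous derivative of the nonlinearity. A nonaffine superposition operator in $L^2$ does not have one. We consider $C^1$ superposition terms with bounded derivative. When the linear part generates a unitary group, the principle extends to all such terms if and only if the orbits of the group are uniformly square integrable in space and time. Otherwise it fails for an autonomous equation with analytic nonlinearity, linear cost and linear, coupled end point constraints. For a class of weak monotone nonlinearities we also find, to leading order, the radius in the qualification condition above which the principle is restored.

In particular, the extension holds for $e^{-it(-\Delta)^{\alpha/2}}$ on $\mathbf R^d$ exactly when $\alpha\ge2$. For the Schrödinger group it holds on the circle and fails on all spheres of higher dimension.

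## 1. Introduction

Consider the problem

$$\text{minimize }\ \varphi(y(0),y(T))\quad\text{subject to}\quad y'=Ay+f(t,y,u),\quad (y(0),y(T))\in K, \tag{1.1}$$

where $A$ generates a semigroup $S$ on a Hilbert space $H$ and $K\subset H\times H$ is closed.

Following Fattorini [5] and joint work with him [7], Frankowska [8, Theorem 3.1] proved a maximum principle for (1.1) under a qualification condition that uses the linearization along the optimal trajectory only. The variations of the linearized system and the tangent vectors to $K$ must fill a ball of some radius $\rho>0$, up to a compact set. Her proof transfers this property to nearby trajectories through the norm continuity of $\partial f/\partial y$. Continuous Fréchet derivatives are also the framework of [12], and the recent multiplier rule of [13] assumes a corresponding uniform continuity of the sets of variations. Gâteaux derivatives are allowed in [8, Theorem 2.3] and in Jourani and Silva [9], at the price of a regularity or calmness condition involving all nearby points.

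For partial differential equations this is a real restriction. On a nonatomic measure space, the map $y\mapsto g\circ y$ of $L^2$ into itself is Fréchet differentiable at a point only if $g$ is affine [1, Chapter 3]. Thus the theorem does not cover a saturable Schrödinger equation in $L^2$, or a wave equation with nonlinear damping in the energy space.

We determine how far it extends to such equations. The answer depends on one number $\theta$, which measures how much of an orbit of $S$ can lie on a space-time set of arbitrarily small measure. For any semigroup, $\theta=0$ suffices (Theorem 2.2). For unitary groups it is also necessary (Theorem 3.1 and Corollary 3.2). For the monotone nonlinearities of Section 3, with slopes in $[0,\kappa]$ and asymptotic slope $\kappa$, the critical radius is

$$\rho_c=\kappa\theta^2\,(1+O(\kappa T))\qquad\text{as }\kappa T\to0 .$$

The proof of sufficiency follows the scheme of [5], [7], [8], based on Ekeland's principle [4]. That space-time integrability can compensate for a rough nonlinearity is a familiar idea in dispersive equations, and the condition $\theta=0$ is the uniform square integrability studied on tori by Burq and Zhu [3]. The main new point is its necessity. The proof uses a gliding hump in the manner of Kadec and Pełczyński [10], and a category argument like that of Ball, Marsden and Slemrod [2]. Sussmann's counterexample to the maximum principle [15] has a different cause, namely a nonconvex target and a non-Lipschitz vector field. Here the constraints are linear and the vector field is globally Lipschitz.

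Section 2 contains the maximum principle and Section 3 its converse. Schrödinger and wave equations are treated in Section 4.

## 2. Maximum principle for semilinear systems with a superposition term

We study (1.1) with

$$f(t,y,u)=F(t,y,u)+Dg(Cy). \tag{2.1}$$

The data are as follows.

- $H$ is a separable real Hilbert space with closed unit ball $B$. The operator $A$ generates a $C_0$-semigroup $S$, and $M=\sup_{0\le t\le T}\|S(t)\|$.
- $\Omega$ is a $\sigma$-finite measure space such that $Y=L^2(\Omega;\mathbf R^m)$ is separable. The operators $C:H\to Y$ and $D:Y\to H$ are linear, of norm at most one.
- $g\in C^1(\mathbf R^m;\mathbf R^m)$ acts pointwise on $Y$, $g(0)=0$, and $g'$ is bounded. We put $\operatorname{osc}g'=\sup_{r,r'}\|g'(r)-g'(r')\|$.
- $U$ is a separable metric space. The map $F:[0,T]\times H\times U\to H$ is continuous and $|F(t,y,u)|\le a(1+|y|)$. In $y$ it is Fréchet differentiable, and Lipschitz on bounded sets uniformly in $(t,u)$.
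- $\varphi:H\times H\to\mathbf R$ is continuously differentiable, and $K\subset H\times H$ is closed.

Controls are measurable maps $[0,T]\to U$, and solutions are mild. We write $y_{x,u}$ for the solution with initial state $x$ and control $u$.

By dominated convergence, $f$ is Gâteaux differentiable in $y$, with $f_y=F_y+Dg'(Cy)C$. Let $\Sigma_{x,u}(t,s)$ be the evolution operator of $w'=Aw+f_y(t,y_{x,u}(t),u(t))w$.

Fix a solution $z$ with control $\bar u$, and set $k_0=(z(0),z(T))$ and $\Sigma=\Sigma_{z(0),\bar u}$. As in [8], assume that $F_y(t,\cdot,\bar u(t))$ is norm continuous at $z(t)$ for almost every $t$. Let $\Lambda$ bound $\|f_y(t,y,u)\|$ for all $t,u$ and all $y$ in a neighborhood of $z([0,T])$. Put

$$W(t)=\overline{co}\,F(t,z(t),U)-F(t,z(t),\bar u(t)),\qquad b=\int_0^T\sup_{w\in W(t)}|w|\,dt,$$

$$R=\Big\{\int_0^T\Sigma(T,t)w(t)\,dt:\ w(t)\in W(t)\text{ measurable}\Big\},\qquad \Gamma=\{(w,\Sigma(T,0)w):w\in B\}.$$

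Denote by $T_K$ the contingent cone and by $N_K$ Clarke's normal cone. The qualification condition is that, for some $\gamma>0$, some compact $Q\subset H\times H$ and all $k\in K$ near $k_0$,

$$\{0\}\times\rho B\ \subset\ cl\big(\Gamma+\{0\}\times R-\overline{co}(T_K(k)\cap\gamma B_{H\times H})+Q\big). \tag{2.2}$$

Condition (3.7) of [8] has a ball of $H\times H$ on the left. The two conditions are equivalent up to the value of the radius. Indeed, one may take $Q$ convex and containing $0$, and the right side is then convex and contains $\Gamma$.

We say that $(z,\bar u)$ *satisfies the maximum principle* if there are $\lambda\ge0$ and $\xi\in N_K(k_0)$, not both zero, and a function $p(t)=\Sigma(T,t)^*p(T)$ such that

$$\langle p(t),f(t,z(t),\bar u(t))\rangle=\min_{v\in U}\langle p(t),f(t,z(t),v)\rangle\quad\text{a.e.}, \tag{2.3}$$

$$(-p(0),p(T))=\lambda\nabla\varphi(k_0)+\xi. \tag{2.4}$$

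Let $\Omega_T=[0,T]\times\Omega$. We write $|E|$ for the measure of $E\subset\Omega_T$, and $\|\cdot\|$ for the norm of $L^2(\Omega_T;\mathbf R^m)$ as well as for operator norms.

**Definition 2.1.** Let $\mathcal Ox=CS(\cdot)x\in L^2(\Omega_T;\mathbf R^m)$. The *concentration index* of $(S,C)$ is

$$\theta=\lim_{\delta\to0+}\theta(\delta),\qquad\text{where}\quad\theta(\delta)=\sup\{\|1_E\,\mathcal Ox\|:\ x\in B,\ |E|\le\delta\}.$$

The numbers $\theta_*(\delta)$ and $\theta_*$ are defined in the same way for $(S^*,D^*)$.

**Theorem 2.2.** *Set $\beta=\theta\,\theta_*\,e^{2\Lambda MT}\operatorname{osc}g'$. If $(z,\bar u)$ is optimal and (2.2) holds with $\rho>(1+b)\beta$, then $(z,\bar u)$ satisfies the maximum principle. In particular, if $\theta=0$ or $\theta_*=0$, any $\rho>0$ suffices.*

**Remark.** For $g=0$ this is the Hilbert space case of [8, Theorem 3.1]. The multiplier $\xi$ obtained below belongs to the limiting normal cone.

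Let $\mathcal U$ be the space of controls with Ekeland's complete metric $d(u,v)=\operatorname{meas}\{u\ne v\}$. By Gronwall's lemma, $(x,u)\mapsto y_{x,u}$ is locally Lipschitz from $H\times\mathcal U$ into $C([0,T];H)$. We first check that the usual variation formulas (see [5], [6]) need only Gâteaux derivatives.

**Lemma 2.3.** *Let $y=y_{x,u}$.*

*i) The Gâteaux derivative of $x\mapsto y_{x,u}(T)$ is $\Sigma_{x,u}(T,0)$.*

*ii) Let $s\in(0,T)$ be a Lebesgue point of $t\mapsto F(t,y(t),u(t))$, and let $v\in U$. Let $u^h$ equal $v$ on $[s-h,s]$ and $u$ elsewhere. Then*

$$\lim_{h\to0+}\frac{y_{x,u^h}(T)-y(T)}h=\Sigma_{x,u}(T,s)\big(F(s,y(s),v)-F(s,y(s),u(s))\big).$$

**Proof.** Let $w^h$ be the difference quotient of the trajectories. In case i), put $s=0$ and let $w_0=w^h(0)$ be the direction of differentiation. In case ii), $w^h$ is uniformly bounded, so the integral equation gives $w^h(s)\to w_0:=F(s,y(s),v)-F(s,y(s),u(s))$.

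Put $w(t)=\Sigma_{x,u}(t,s)w_0$. For $t\ge s$, the Lipschitz property of $f$ gives

$$|w^h(t)-w(t)|\le M|w^h(s)-w_0|+c\int_s^t|w^h-w|\,d\tau+M\int_s^T\Big|\frac{f(\tau,y+hw,u)-f(\tau,y,u)}h-f_y(\tau,y,u)w\Big|\,d\tau .$$

The last integral tends to zero by dominated convergence, and Gronwall's lemma applies. ∎

**Lemma 2.4.** *Let $\tilde\Sigma$ be the evolution operator of $w'=Aw+L(t)w$, where $L$ is strongly measurable and $\|L(t)\|\le\Lambda$. If $|E|\le\delta$, then*

$$\|1_{E\cap\{t\ge s\}}\,C\tilde\Sigma(\cdot,s)x\|\le\theta(\delta)e^{\Lambda MT}|x|,\qquad \|1_E\,D^*\tilde\Sigma(T,\cdot)^*x\|\le\theta_*(\delta)e^{\Lambda MT}|x|.$$

**Proof.** Translation in time preserves the measure. Hence $\|1_{E\cap\{t\ge\tau\}}CS(\cdot-\tau)x\|\le\theta(\delta)|x|$ for all $\tau$ and $x$. Apply this and Minkowski's inequality to

$$\tilde\Sigma(t,s)x=S(t-s)x+\int_s^tS(t-\tau)L(\tau)\tilde\Sigma(\tau,s)x\,d\tau .$$

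Since $\|\tilde\Sigma(\tau,s)\|\le Me^{\Lambda M(\tau-s)}$, the resulting constant is

$$\theta(\delta)\Big(1+\int_s^T\Lambda Me^{\Lambda M(\tau-s)}d\tau\Big)\le\theta(\delta)e^{\Lambda MT}.$$

After reversing time, $\tilde\Sigma(T,\cdot)^*x$ solves an equation of the same type with $S^*$ and $L^*$. This gives the second estimate. ∎

**Lemma 2.5.** *Let $(x_n,u_n)\to(z(0),\bar u)$ and $\Sigma_n=\Sigma_{x_n,u_n}$. Then $\Sigma_n(T,s)\to\Sigma(T,s)$ strongly for each $s$, and*

$$\beta_n:=\sup_s\|\Sigma_n(T,s)-\Sigma(T,s)\|\qquad\text{satisfies}\qquad\limsup_n\beta_n\le\beta.$$

**Proof.** Let $y_n=y_{x_n,u_n}$, so that $y_n\to z$ uniformly. The coefficients of the two linearized equations differ by $P_n+DV_nC$, where

$$P_n=F_y(t,y_n,u_n)-F_y(t,z,\bar u),\qquad V_n=g'(Cy_n)-g'(Cz).$$

The continuity assumption on $F_y$ and $d(u_n,\bar u)\to0$ give $\int_0^T\|P_n\|\,dt\to0$.

Fix $\eta>0$, and let $E_n\subset\Omega_T$ be the set where the matrix $V_n$ has norm greater than $\eta$. Since $g'$ is uniformly continuous on bounded sets, for each $r_1>0$ there is $r_2>0$ with

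$$E_n\subset\{|Cz|>r_1\}\cup\{|Cy_n-Cz|>r_2\}.$$

By Chebyshev's inequality, $|E_n|\to0$.

By variation of constants,

$$\Sigma_n(T,s)-\Sigma(T,s)=\int_s^T\Sigma(T,t)(P_n+DV_nC)\Sigma_n(t,s)\,dt. \tag{2.5}$$

Test this identity on two unit vectors, and split the term containing $V_n$ over $E_n$ and its complement. Lemma 2.4 yields, for large $n$,

$$\beta_n\le c\int_0^T\|P_n\|\,dt+c\eta+\theta(|E_n|)\,\theta_*(|E_n|)\,e^{2\Lambda MT}\operatorname{osc}g',$$

with $c$ independent of $n$ and $\eta$. This proves the bound on $\limsup\beta_n$.

Formula (2.5) also holds with $\Sigma$ and $\Sigma_n$ interchanged under the integral. For fixed $w$, the norm of $1_{E_n}C\Sigma(\cdot,s)w$ tends to zero. Strong convergence follows. ∎

**Proof of Theorem 2.2.** Put $G(x,u)=(x,y_{x,u}(T))$. On $H\times\mathcal U\times K$, with the sum metric, define

$$\Psi_n(x,u,k)=\Big(\big(\varphi(G(x,u))-\varphi(k_0)+n^{-2}\big)_+^2+|G(x,u)-k|^2\Big)^{1/2}.$$

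This function is continuous, is positive by optimality, and equals $n^{-2}$ at $(z(0),\bar u,k_0)$. Ekeland's principle gives a point $(x_n,u_n,k_n)$, within $1/n$ of that point, which minimizes $\Psi_n+\frac1n\operatorname{dist}(\cdot,(x_n,u_n,k_n))$.

With $G$ and $\Psi_n$ evaluated there, set

$$\lambda_n=\frac{(\varphi(G)-\varphi(k_0)+n^{-2})_+}{\Psi_n},\qquad \xi_n=\frac{G-k_n}{\Psi_n},\qquad (q_n^0,q_n)=\lambda_n\nabla\varphi(G)+\xi_n .$$

Then $\lambda_n^2+|\xi_n|^2=1$. Varying $x$ and $k$, we obtain

$$|q_n^0+\Sigma_n(T,0)^*q_n|\le\frac1n,\qquad \limsup_{k\to k_n,\ k\in K}\frac{\langle\xi_n,k-k_n\rangle}{|k-k_n|}\le\frac1n . \tag{2.6}$$

Varying $u$ by Lemma 2.3 ii), we obtain, for almost every $t$ and every $v\in U$,

$$\langle q_n,\Sigma_n(T,t)(F(t,y_n,v)-F(t,y_n,u_n))\rangle\ge-1/n .$$

Replacing $(y_n,u_n)$ by $(z,\bar u)$ inside $F$ costs at most $c(|y_n(t)-z(t)|+1_{\{u_n\ne\bar u\}}(t))$. Hence there are $\varepsilon_n\to0$ such that all measurable selections $w(t)\in W(t)$ satisfy

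$$\int_0^T\langle q_n,\Sigma_n(T,t)w(t)\rangle\,dt\ge-\varepsilon_n. \tag{2.7}$$

Along a subsequence, $\lambda_n\to\lambda$ and $\xi_n\rightharpoonup\xi$. By (2.6), $\xi$ is a limiting normal to $K$ at $k_0$, and so $\xi\in N_K(k_0)$ [14, Definition 1.1 and Theorem 3.57].

Let $q$ be the weak limit of $q_n$, and put $p(t)=\Sigma(T,t)^*q$. By the strong convergence in Lemma 2.5, (2.6) gives (2.4), and (2.7) gives $\int_0^T\langle p,w\rangle\,dt\ge0$. Choose $w=1_I\,(F(t,z,v)-F(t,z,\bar u))$, with $I$ measurable and $v$ in a countable dense subset of $U$. This gives (2.3).

Suppose that $\lambda=0$ and $\xi=0$. Then $|\xi_n|\to1$ and $|(q_n^0,q_n)-\xi_n|\to0$, so (2.6) implies $\liminf|q_n|>0$. The functional $\langle\xi_n,\cdot\rangle$ is bounded below:

- by $-\beta_n|q_n|-o(1)$ on $\Gamma$, by (2.6);
- by $-b\beta_n|q_n|-o(1)$ on $\{0\}\times R$, by (2.7);
- by $-\gamma/n$ on $-\overline{co}(T_K(k_n)\cap\gamma B_{H\times H})$, by (2.6);
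- by $-o(1)$ on $Q$, since $\xi_n\rightharpoonup0$ and $Q$ is compact.

At the point $(0,-\rho q_n/|q_n|)$ its value is $-\rho|q_n|+o(1)$. Thus (2.2) with $k=k_n$ gives $\rho\le(1+b)\beta$, a contradiction. ∎

## 3. Failure of the maximum principle for concentrating groups

In this section $S$ is a *unitary group*, that is, a group of linear isometries of $H$. Let $g\in C^1(\mathbf R^m;\mathbf R^m)$ have symmetric derivative and satisfy, for some $\kappa>0$, $\ell\ge1$ and $\ell'\ge0$,

$$g(0)=0,\qquad g'(0)=0,\qquad 0\le g'(r)\le\kappa I,\qquad \kappa|r|\le\ell|g(r)|+\ell'. \tag{3.1}$$

A real analytic example, with $\ell=1$, is

$$g(r)=\kappa(r-\sigma(r)),\qquad\text{where}\quad\sigma(r)=\frac r{\sqrt{1+|r|^2}}. \tag{3.2}$$

Let $J$ be a unitary operator of $H$ commuting with $S$, and consider the equation without control

$$y'=Ay-JC^*g(Cy). \tag{3.3}$$

The choice $J=I$ gives a nonlinear damping. Multiplication by $\pm i$ gives a conservative nonlinearity in the Schrödinger equations of Section 4. Throughout the section we assume that

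$$J=I\qquad\text{or}\qquad\kappa T<1 .$$

Put $c_J=1$ if $J=I$, and $c_J=1-\kappa T$ otherwise. Set

$$\rho_0=\frac{c_J\,\kappa\,\theta^2}{(\ell+\kappa T)^2}.$$

The linearization of (3.3) along $z=0$ is $w'=Aw$.

**Theorem 3.1.** *Let $\theta>0$ and $0<\rho<\rho_0$. There are a closed linear subspace $K\subset H\times H$ and a unit vector $e\in H$ such that:*

*i) $K+\operatorname{graph}S(T)=H\times H$, and (2.2) holds along $z=0$ with radius $\rho$ and $Q=\{0\}$;*

*ii) $(e,S(T)e)\in K$;*

*iii) every solution of (3.3) with $(y(0),y(T))\in K$ satisfies $\langle y(0),e\rangle=0$.*

*Consequently, $z=0$ minimizes $\langle y(0),e\rangle$ under this constraint and does not satisfy the maximum principle.*

Write $y_x$ for the solution of (3.3) starting at $x$.

**Corollary 3.2.** *For $S$, $g$ and $J$ as above, the following are equivalent.*

*a) $\theta=0$.*

*b) For all problems of Section 2 with the given $S$ and $C$, every optimal pair for which (2.2) holds with some $\rho>0$ satisfies the maximum principle.*

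*c) For the single equation (3.3), the solution $z=0$ satisfies the maximum principle whenever it is optimal for a linear cost and a closed subspace $K$ with $K+\operatorname{graph}S(T)=H\times H$.*

*d) The map $x\mapsto y_x(T)$ is Fréchet differentiable at $0$.*

*e) The map $x\mapsto y_x(T)$ is of class $C^1$ on $H$.*

**Corollary 3.3.** *Let $\rho_c$ be the infimum of those $\rho>0$ for which (2.2) implies the maximum principle at every optimal solution of (3.3), for all $\varphi$ and all closed $K$. Then*

$$\frac{c_J\,\kappa\theta^2}{(\ell+\kappa T)^2}\ \le\ \rho_c\ \le\ \kappa\theta^2e^{2\kappa T}.$$

*If $\ell=1$, then $\rho_c=\kappa\theta^2(1+O(\kappa T))$ as $\kappa T\to0$, with an absolute constant in the remainder.*

**Remark.** For (3.3), $f_y$ is strongly continuous in $y$. So in [8, Theorem 3.1], norm continuity of the derivative cannot be weakened to strong continuity of a Gâteaux derivative. Allowing discontinuous linear functionals as multipliers does not help either, since the argument that excludes multipliers uses only i), ii) and linear algebra.

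The idea of the proof is to find linear constraints under which the solutions of (3.3) form a $\sigma$-compact set, while those of the linearized equation form a space of infinite dimension. We begin with a subspace on which concentration is uniform.

**Lemma 3.4.** *If $\theta>0$, there are an orthonormal sequence $(e_n)$ in $H$ and sets $E_n\subset\Omega_T$ with $|E_n|\to0$ such that*

$$\|1_{E_n}\mathcal Ox\|^2\ge(\theta^2-1/n)|x|^2\qquad\text{for all }x\in\overline{\operatorname{span}}\{e_j:j\ge n\}.$$

**Proof.** Choose $E_k'$ with $|E_k'|\le2^{-k}$ and $\|1_{E_k'}\mathcal O\|\ge\theta-1/k$. Put $E_n=\bigcup_{k\ge n}E_k'$ and $X_n=\mathcal O^*1_{E_n}\mathcal O$. The operators $X_n$ are nonnegative and decrease with $n$.

If $\Pi$ is an orthogonal projection of finite rank, then $\|1_{E_k}\mathcal O\Pi\|\to0$. Hence, for each $n$,

$$\|1_{E_n}\mathcal O(I-\Pi)\|\ge\limsup_k\|1_{E_k}\mathcal O(I-\Pi)\|\ge\theta .$$

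We can therefore choose inductively unit vectors $e_n$ with $\langle X_ne_n,e_n\rangle\ge\theta^2-1/n$, orthogonal to $e_j$ and to $X_ie_j$ for all $j<n$ and $i\le n$.

For $n\le j<k$ we have $\langle X_ne_j,e_k\rangle=0$. For $n\le j$ we have $\langle X_ne_j,e_j\rangle\ge\langle X_je_j,e_j\rangle\ge\theta^2-1/n$. Expanding $x$ proves the lemma. ∎

Let $H_0$ be the closed span of the $e_n$. Define the continuous map

$$N(x)=J^{-1}\big(x-S(-T)y_x(T)\big)=\int_0^TS(-t)C^*g(Cy_x(t))\,dt=\mathcal O^*g(Cy_x).$$

Its Gâteaux derivative at $0$ vanishes. Nevertheless, it is coercive along weakly null increments in $H_0$.

**Lemma 3.5.** *Let $x\in H$ and $d_k\in H_0$, with $d_k\rightharpoonup0$ and $|d_k|\to r$. Then*

$$\liminf_k\,\langle N(x+d_k)-N(x),d_k\rangle\ge\rho_0r^2 .$$

**Proof.** Put $y=y_x$, $w_k=y_{x+d_k}-y$ and $\zeta_k=g(Cy+Cw_k)-g(Cy)$. The integral equation gives

$$(\mathcal Od_k-Cw_k)(t)=CS(t)J\int_0^tS(-s)C^*\zeta_k(s)\,ds,\qquad\text{so}\qquad\|\mathcal Od_k-Cw_k\|\le T\|\zeta_k\|. \tag{3.4}$$

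At each point of $\Omega_T$ we have $\zeta_k=V\,Cw_k$, where $V$ is an average of matrices $g'$. Since $V^2\le\kappa V$, it follows that $\langle\zeta_k,Cw_k\rangle\ge\|\zeta_k\|^2/\kappa$.

By (3.4), $\langle\zeta_k,\mathcal Od_k-Cw_k\rangle\ge-T\|\zeta_k\|^2$. If $J=I$, this scalar product equals $\frac12|\mathcal O^*\zeta_k|^2$ and is nonnegative. In both cases,

$$\langle N(x+d_k)-N(x),d_k\rangle=\langle\zeta_k,\mathcal Od_k\rangle\ge\frac{c_J}\kappa\|\zeta_k\|^2. \tag{3.5}$$

Next, (3.1) and $|g(Cy)|\le\kappa|Cy|$ give the pointwise bound

$$\kappa|Cw_k|\le\ell|\zeta_k|+(\ell+1)\kappa|Cy|+\ell'.$$

Together with (3.4), this yields

$$\kappa\|1_{E_n}\mathcal Od_k\|\le(\ell+\kappa T)\|\zeta_k\|+(\ell+1)\kappa\|1_{E_n}Cy\|+\ell'|E_n|^{1/2}.$$

For fixed $n$, the component of $d_k$ in $\operatorname{span}\{e_1,\dots,e_{n-1}\}$ tends to zero in norm. By Lemma 3.4, the lower limit of the left side is at least $\kappa(\theta^2-1/n)_+^{1/2}r$. The last two terms on the right do not depend on $k$ and vanish as $n\to\infty$. Therefore

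$$\kappa\theta r\le(\ell+\kappa T)\liminf_k\|\zeta_k\|.$$

Insert this in (3.5). ∎

**Proof of Theorem 3.1.** Define $\mathcal S:H_0\to H_0$ by $\mathcal Se_{2j}=e_j$ and $\mathcal Se_{2j-1}=0$. Then $\|\mathcal S\|=1$, $\mathcal S\mathcal S^*=I$, and $H_1=\ker\mathcal S$ has infinite dimension. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $H_0$ and $H_1$, and consider the closed set

$$Z=\{x\in H_0:\ \Pi_0N(x)=\rho\,\mathcal Sx\}.$$

We claim that bounded subsets of $Z$ are relatively compact. Take a bounded sequence $x_k\in Z$. Along a subsequence, $x_k\rightharpoonup x\in H_0$ and $d_k=x_k-x$ satisfies $|d_k|\to r$. Then

$$\langle N(x_k)-N(x),d_k\rangle=\rho\langle\mathcal Sd_k,d_k\rangle+\langle\rho\,\mathcal Sx-N(x),d_k\rangle\le\rho r^2+o(1).$$

Lemma 3.5 gives $\rho_0r^2\le\rho r^2$. Hence $r=0$, which proves the claim.

It follows that $\{s\,\Pi_1x:s\in\mathbf R,\ x\in Z\}$ is a $\sigma$-compact subset of $H_1$. By Baire's theorem, it omits some unit vector $e\in H_1$. Thus

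$$\mathbf Re\cap\Pi_1Z\subset\{0\}. \tag{3.6}$$

Define the closed subspace

$$K=\big\{(x,x'):\ x\in H_0,\quad\Pi_1x\in\mathbf Re,\quad\Pi_0J^{-1}(x-S(-T)x')=\rho\,\mathcal Sx\big\}.$$

Since $\mathcal Se=0$, assertion ii) holds. If $(x,y_x(T))\in K$, then $x\in Z$ and $\Pi_1x\in\mathbf Re$. By (3.6), $\Pi_1x=0$, which gives iii).

To prove i), let $v\in H$ and put $x=\rho^{-1}\mathcal S^*\Pi_0J^{-1}S(-T)v$. Then $\Pi_1x=0$, $|x|\le|v|/\rho$, and $(x,S(T)x-v)\in K$. Moreover,

$$(0,v)=(x,S(T)x)-(x,S(T)x-v).$$

This shows that $K+\operatorname{graph}S(T)$ contains $\{0\}\times H$, and hence is the whole space. As $T_K(k)=K$, it also gives (2.2) with $\gamma=2+\rho$ and $Q=\{0\}$.

By iii), $z=0$ is optimal. Suppose that (2.4) holds, so that

$$(-p(0),p(T))=\lambda(e,0)+\xi,\qquad \xi\in K^\perp,\qquad p(0)=S(T)^*p(T).$$

The vector $(-p(0),p(T))$ is orthogonal to $\operatorname{graph}S(T)$. Pairing with $(e,S(T)e)$ gives $\lambda=0$. Then $\xi$ is orthogonal to both $K$ and $\operatorname{graph}S(T)$, so $\xi=0$ by i). ∎

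**Proof of Corollary 3.2.** Theorem 2.2 gives a) ⇒ b). The open mapping theorem shows that the hypothesis on $K$ in c) implies (2.2), so b) ⇒ c). Theorem 3.1 gives c) ⇒ a).

If $\theta=0$, apply Lemmas 2.3 and 2.5 along an arbitrary solution. They show that the Gâteaux derivative of $x\mapsto y_x(T)$ is norm continuous. Hence a) ⇒ e) ⇒ d).

Finally, d) means that $N(x)=o(|x|)$. If $\theta>0$, Lemma 3.5 with $x=0$ and $d_k=re_k$ gives $\liminf_k|N(re_k)|\ge\rho_0r$ for every $r>0$. Hence d) ⇒ a). ∎

**Proof of Corollary 3.3.** The lower bound is Theorem 3.1. For the upper bound, apply Theorem 2.2 with $b=0$, $M=1$, $\Lambda=\kappa$, $\operatorname{osc}g'\le\kappa$ and $D=-JC^*$. Here

$$D^*S(t)^*q=-CS(T-t)\,S(-T)J^{-1}q,$$

so $\theta_*=\theta$ by reflection in time. ∎

## 4. Optimal control of Schrödinger and wave equations

Complex valued functions are regarded as maps into $\mathbf R^2$. Let $\mathcal L$ be self-adjoint in $H=L^2(\Omega;\mathbf C)$, and let $g$ satisfy (3.1). Consider

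$$iy_t=\mathcal Ly+\epsilon\,g(y),\qquad\text{with }\epsilon=-i,\quad\text{or with }\epsilon=\pm1\text{ and }\kappa T<1. \tag{4.1}$$

This is (3.3) with $C=I$ and $J=i\epsilon$. We say that the maximum principle is *valid* for an equation if, for all $\varphi$ and $K$, it holds at every optimal solution satisfying (2.2) with some $\rho>0$.

**Theorem 4.1.**

*i) For $\mathcal L=(-\Delta)^{\alpha/2}$ on $\mathbf R^d$, with $\alpha>0$, the maximum principle is valid for (4.1) if and only if $\alpha\ge2$.*

*ii) For $\mathcal L=-\Delta$ on the sphere $\mathbf S^d$, it is valid for (4.1) if and only if $d=1$.*

*iii) It is not valid for $y_{tt}-\Delta y+g(y_t)=0$ in the energy space $\dot H^1(\mathbf R^d)\times L^2(\mathbf R^d)$, for any $d\ge1$, any $T>0$ and any scalar $g$ satisfying (3.1).*

*In the valid cases, the principle also holds for all controlled systems (2.1) with the same linear part and $C=I$. In the remaining cases of i) and ii), $\theta^2=T$.*

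**Proof.** By Corollary 3.2, it suffices to evaluate $\theta$. By Hölder's inequality, a bound $\|\mathcal Ox\|_{L^p(\Omega_T)}\le c|x|$ with $p>2$ implies $\theta=0$. Also, $\theta^2\le T$ always.

i) Let $\alpha\ge2$, and let $\chi$ be a smooth cutoff supported in an annulus. The Hessian of $|\xi|^\alpha$ is nondegenerate there. Stationary phase and scaling give, for $n\ge1$,

$$\|S(t)\chi^2(-i\nabla/n)\|_{L^1\to L^\infty}\le cn^d(n^\alpha|t|)^{-d/2}\le c|t|^{-d/2}.$$

By the Strichartz theorem [11], this decay and the $L^2$ bound imply that $x\mapsto S(\cdot)\chi(-i\nabla/n)x$ is bounded from $L^2$ to $L^p(\mathbf R^{1+d})$ for $p=2+4/d$, uniformly in $n$. The Littlewood–Paley inequality sums the dyadic pieces, and Bernstein's inequality treats the low frequencies on $[0,T]$. Thus $\theta=0$.

Let $\alpha<2$. We use Knapp's wave packets. Take a Schwartz function $\psi$ of unit $L^2$ norm, with Fourier transform supported in the unit ball. Fix $0<a<1-\alpha/2$, and put

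$$x_n(\omega)=n^{ad/2}\,\psi(n^a\omega)\,e^{in\omega_1}.$$

On the Fourier support of $x_n$, the symbol $|\xi|^\alpha$ differs from its affine approximation at $(n,0,\dots,0)$ by $O(n^{\alpha-2+2a})=o(1)$. Hence, uniformly for $t\le T$ and up to $o(1)$ in $L^2$, the function $S(t)x_n$ is a translate of $x_n$ times a phase.

The tube of radius $n^{-a/2}$ around the moving center has measure tending to zero, and it carries a part $T-o(1)$ of $\|\mathcal Ox_n\|^2$. Thus $\theta^2=T$.

ii) On the circle, Zygmund's inequality [16] states that $\|S(\cdot)x\|_{L^4([0,2\pi]\times\mathbf S^1)}\le c|x|$, so $\theta=0$. For $d\ge2$, take the normalized spherical harmonics $x_n=c_n(\omega_1+i\omega_2)^n$. The density $|S(t)x_n|^2=c_n^2(\omega_1^2+\omega_2^2)^n$ does not depend on $t$ and concentrates on a great circle. Thus $\theta^2=T$.

iii) The map $(y,y_t)\mapsto w=y_t+i(-\Delta)^{1/2}y$ identifies the energy space with $L^2(\mathbf R^d;\mathbf C)$. The equation becomes (3.3) with $S(t)=e^{it(-\Delta)^{1/2}}$, $J=I$ and $Cw=\operatorname{Re}w$. Since $|w|^2=|\operatorname{Re}w|^2+|\operatorname{Re}(iw)|^2$, the complex conjugates of the packets of i), with $\alpha=1$, give $\theta^2\ge T/2$. ∎

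**Remark.** On a compact Riemannian manifold, validity of the principle for (4.1) with $\mathcal L=-\Delta$ forces the squares of normalized eigenfunctions to be uniformly integrable. All their weak limits are then absolutely continuous. On the standard tori, validity is equivalent to the uniform square integrability conjectured in [3, Conjecture 1.9 and Theorem 1.11]. That property follows from any lossless $L^p$ Strichartz estimate with $p>2$. For such estimates see the recent preprints [17], [18], which are not used here.

When $\theta^2=T$, the failure already occurs for end point conditions of classical type. The following range obstruction is in the spirit of the Landesman–Lazer conditions.

**Lemma 4.2.** *Let $S$ be a unitary group on $H=Y$, with $C=I$ and $\theta^2=T$. There is $h\in H\setminus\{0\}$ such that, for every $v\in L^2(\Omega_T)\cap L^\infty(\Omega_T)$,*

$$\int_0^TS(T-t)v(t)\,dt\in\mathbf Rh\quad\Longrightarrow\quad\int_0^TS(T-t)v(t)\,dt=0 .$$

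**Proof.** There are unit vectors $x_n$ and sets $E_n$ with $|E_n|\to0$ and $\|1_{\Omega_T\setminus E_n}\mathcal Ox_n\|\to0$. Splitting over $E_n$ and its complement, we find positive numbers $\eta_n\to0$ such that

$$\Big|\Big\langle\int_0^TS(T-t)v\,dt,\ S(T)x_n\Big\rangle\Big|=|\langle v,\mathcal Ox_n\rangle|\le\eta_n(\|v\|+\|v\|_\infty).$$

By the uniform boundedness theorem, some $h$ satisfies $\sup_n|\langle h,S(T)x_n\rangle|/\eta_n=\infty$. No nonzero multiple of this $h$ is an integral of the above form. ∎

**Example 4.3 (fixed initial state, exactly controllable linearization).** Let $S$ and $h$ be as in Lemma 4.2, and $\sigma$ as in (3.2). Minimize $\langle y_2(T),h\rangle$ subject to

$$y_1'=Ay_1+u,\qquad y_2'=Ay_2+\sigma(y_1),\qquad u(t)\in B,$$

$$y_1(0)=y_2(0)=0,\qquad y_1(T)=0,\qquad y_2(T)\in\mathbf Rh .$$

Since $\sigma(y_1)\in L^2\cap L^\infty$, every admissible trajectory has $y_2(T)=0$. So $\bar u=0$ is optimal.

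The linearized system is $w_1'=Aw_1+u$, $w_2'=Aw_2+w_1$. The controls $u(t)=S(t)(a_0+ta_1)$, with $a_0,a_1\in H$ small, show that $R$ is a neighborhood of $0$. In particular, (2.2) holds.

Condition (2.3) would give $\langle p(T),r\rangle\ge0$ on $R$, hence $p=0$. The second component of (2.4), paired with $(0,h)$, would then give $\lambda=0$, and so $\xi=0$. Thus the maximum principle fails.

**Example 4.4 (periodicity up to one direction).** Let $d\ge2$, $T=2\pi$ and $\kappa\in\mathbf R\setminus\mathbf Z$. Take $h$ from Lemma 4.2 for the Schrödinger group of $\mathbf S^d$. Minimize $\langle y(T)-y(0),h\rangle$ subject to

$$iy_t=-\Delta y+\kappa\,\sigma(y),\qquad y(T)-y(0)\in\mathbf Rh .$$

The eigenvalues of $-\Delta$ are integers, so $S(T)=I$. By Lemma 4.2, every admissible solution has $y(T)=y(0)$. Hence $z=0$ is optimal.

Here $\Sigma(T,0)=e^{-2\pi i\kappa}I$. Since $I-\Sigma(T,0)$ is invertible, (2.2) holds. Condition (2.4) reads

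$$p(0)=p(T)=\lambda h+\eta,\qquad\text{with}\quad\xi=(-\eta,\eta),\quad\eta\perp h .$$

Since $p(0)=e^{2\pi i\kappa}p(T)$, we get $p(T)=0$, and therefore $\lambda=0$ and $\xi=0$. Again the maximum principle fails.
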